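# Chance constrained sets from few samples: size guarantees and lower bounds for probabilistic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic scaling places a scaled copy of a simple set inside an $\varepsilon$-chance constrained set in $\mathbb R^n$, with confidence $1-\delta$, using a number $N$ of samples that does not depend on $n$. The copy can be too small by a factor of order $n$, however large $N$ is. We analyse a rule that has the same confidence under the same sample condition and never returns a smaller set.

Let the constraints be closed and convex, with arbitrary distribution, and fix $\kappa<1/2$. With a suitable discarding parameter, the rule attains with high probability a fraction of order $\min\{1,\varepsilon N/n\}$ of the largest scaling factor that is feasible at risk $\kappa\varepsilon$. This holds for every convex body scaled about its centroid. The fraction improves to its $1/p$-th power for $\ell_p$ balls with $1\le p\le2$, and to its square root for all zonoids.

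For these balls and zonoids, with $\varepsilon\le1/2$ and $\delta\le1/100$, no distribution-free rule has a better guarantee, up to a constant when $N$ has the customary order $\varepsilon^{-1}\ln(1/\delta)$ and up to a logarithm for larger $N$. For $\kappa>1/2$, no positive fraction can be guaranteed while $\varepsilon N$ is below a constant multiple of $n/\ln n$.

## 1 Introduction

Constraints in control and estimation often depend on random quantities and are required to hold only with probability $1-\varepsilon$. The resulting feasible set is usually nonconvex and hard to evaluate. For online use, as in stochastic model predictive control, it has to be replaced by a simple inner approximation.

Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene [1], building on [2], obtain such approximations by *probabilistic scaling*. They fix a simple approximating set (SAS), compute for each sample the largest scaled copy that satisfies the sampled constraint, and return an order statistic of these factors. Their main theorem guarantees an inner approximation with a sample size independent of the dimension. The method has since been used in data-driven predictive control [3].

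That theorem says nothing about the size of the approximation. In this paper we determine how much size can be guaranteed, in particular when $\varepsilon N$ is far below the dimension $n$ and Vapnik–Chervonenkis (VC) bounds give no information.

We study the rule that enlarges the SAS until one of its points violates more than $r$ samples. It keeps the guarantee of [1] and never returns a smaller factor. We compare its output with the largest factor that is feasible at a reduced risk $\kappa\varepsilon$, for fixed $\kappa<1/2$. For $\varepsilon N\le n$ and a suitable $r$, the worst-case fractions of that factor have the following orders.

| Shape | Rule of [1], any $N$ | Theorem 1 |
|---|---|---|
| worst convex body, scaled about its centroid | at most $1/n$ | at least $\varepsilon N/n$ |
| $\ell_p$ ball, $1\le p\le 2$ | at most $n^{-1/p}$ | at least $(\varepsilon N/n)^{1/p}$ |
| ellipsoid or box | at most $n^{-1/2}$ | at least $(\varepsilon N/n)^{1/2}$ |

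The last guarantee holds for every zonotope, independently of the number of generators. All three hold for arbitrary closed convex constraints, so the number of inequalities in a joint chance constraint plays no role.

Theorem 2 gives matching limits for all distribution-free rules, already for one linear inequality, when $\varepsilon\le1/2$ and $\delta\le1/100$. The gap is at most of order $\ln(2+\varepsilon N/\ln(1/\delta))$, which is a constant at the sample size used in [1]. The same theorem shows that the threshold $\kappa=1/2$ cannot be raised when $\varepsilon N$ is small compared with $n/\ln n$.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 contains the main theorem and a randomized algorithm. Sections 5 and 6 treat the candidate shapes, Section 7 gives the lower bounds, and Section 8 concludes. The two longer proofs are in the Appendix.

### 1.1 Notation

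The unit $\ell_p$ ball of $\mathbb R^s$ is $\mathbb B_p^s$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. We write
$$
\mathbf B(r;N,\varepsilon)=\sum_{i=0}^r\binom Ni\varepsilon^i(1-\varepsilon)^{N-i},
\qquad I(u,v)=u\ln\frac uv-u+v .
$$
Note that $I(u,v)>0$ for $u>v>0$. The $j$-th smallest of $\gamma_1,\dots,\gamma_N$ is $\gamma_{j:N}$, and $\inf\emptyset=\infty$.

A *zonotope* is a set $H\mathbb B_\infty^s$, and a *zonoid* is a Hausdorff limit of zonotopes. Every $H\mathbb B_p^s$ with $p\ge2$ is a zonoid [4].

## 2 Problem formulation

A random element $w$ determines a closed convex set $\mathbb X(w)\subseteq\mathbb R^n$, and the relation $\theta\in\mathbb X(w)$ is jointly measurable. The setting of [1] is $\mathbb X(w)=\{\theta:F(w)\theta\le g(w)\}$.

The SAS $\mathbb S$ is a compact convex set, fixed before the samples are drawn. The scaling centre is an interior point of $\mathbb S$, which we take as the origin. We write $\|\theta\|_{\mathbb S}=\min\{\gamma\ge0:\theta\in\gamma\mathbb S\}$ and $\infty\,\mathbb S=\mathbb R^n$.

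**Definition 1 (Best scaling factor).** Let
$$
V(\theta)=\Pr\{\theta\notin\mathbb X(w)\},\qquad
\mathbb X_\varepsilon=\{\theta:V(\theta)\le\varepsilon\},\qquad
\gamma^*(\varepsilon)=\inf\{\|\theta\|_{\mathbb S}:V(\theta)>\varepsilon\}.
$$

As in [1], we assume $0\in\mathbb X_\varepsilon$. By Fatou's lemma $V$ is lower semicontinuous, so $\mathbb X_\varepsilon$ is closed. Hence $\gamma\mathbb S\subseteq\mathbb X_\varepsilon$ if and only if $\gamma\le\gamma^*(\varepsilon)$.

**Definition 2 (Valid rule).** A *rule* is a measurable, possibly randomized, map from $N$ independent sampled constraints to a factor $\tilde\gamma\in[0,\infty]$. It may depend on $\mathbb S,\varepsilon,\delta$, but not on the distribution. It is *valid* for a class of distributions if $\Pr\{\tilde\gamma>\gamma^*(\varepsilon)\}\le\delta$ for each of them.

Given samples $w^{(1)},\dots,w^{(N)}$, the rule of [1] is
$$
\bar\gamma=\gamma_{r+1:N},\qquad \gamma_i=\inf\{\|\theta\|_{\mathbb S}:\theta\notin\mathbb X(w^{(i)})\}.
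$$
By [1, Theorem 1], it is valid when
$$
\mathbf B(r;N,\varepsilon)\le\delta. \tag{1}
$$

**Example 1 (More samples do not help).** Let $\mathbb S=\mathbb B_p^n$ with $1\le p\le2$, and let $\kappa\in(0,1)$. With probability $\varepsilon$ the constraint is $\theta_i\le(\kappa n)^{-1/p}$ for a uniformly random index $i$. Otherwise there is no constraint.

A point of $\mathbb S$ has at most $\kappa n$ coordinates above this threshold, so $\gamma^*(\kappa\varepsilon)\ge1$. Under (1), however, more than $r$ samples are nontrivial with probability at least $1-\delta$, and then $\bar\gamma=(\kappa n)^{-1/p}$.

For $\mathbb S=\mathbb B_\infty^n$, use instead $\xi^\top\theta\le\sqrt{n/\kappa}$ with a uniform sign vector $\xi$. Chebyshev's inequality gives $\gamma^*(\kappa\varepsilon)\ge1$, while $\bar\gamma=(\kappa n)^{-1/2}$ with probability at least $1-\delta$.

The loss arises because different samples cut off different points of the SAS, whereas $\bar\gamma$ treats them as if they all cut off the same point.

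**Problem 1.** Given $\mathbb S,N,\varepsilon,\delta$ and $\kappa\in(0,1)$, find a valid rule and a fraction $t$, as large as possible, such that $\tilde\gamma\ge t\,\gamma^*(\kappa\varepsilon)$ with high probability for every distribution.

## 3 Overview of related approaches

### 3.1 Exact and robust techniques

Exact descriptions and analytic convex approximations of $\mathbb X_\varepsilon$ use knowledge of the distribution; see [5] and the review in [1]. Decision scaling for rare events [6] uses assumptions on its tails. No such information is available in Problem 1.

### 3.2 Sample-based techniques

Scenario theory [7] certifies the solution of one optimization problem. VC bounds [8], including [1, Lemma 1], certify a whole set, but ask for at least order $n/\varepsilon$ samples and grow with the number of inequalities. The calibration method of [9] has a dimension-free feasibility guarantee. The margin bounds of [10] avoid the dimension for a specific class of constraint functions.

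Counting violated samples is not a new idea. It underlies sample approximation [11], and it appears in pack-based probabilistic scaling [12], where tightness is measured through the risk level. Our validity proof is the fixed-point argument of Luedtke and Ahmed [11]. The contributions of this paper are the size guarantees and the lower bounds, which to our knowledge have no counterpart in these works.

### 3.3 Tools from other areas

The size guarantees use the PAC-Bayesian change of measure [13]. Comparing a convex body with a shrunken copy inside it is a standard device; see [14] and, in combination with Grünbaum's inequality, [15].

Algorithm 1 is related to the approximation of convex bodies by random points [15, 16] and to sampling methods for zonotope containment [17]. For zonotopes we use Lewis position [18] and give a direct argument. Zonotope sparsification [19] offers another way to remove the number of generators.

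The lower bounds adapt the Poissonization and moment matching used in support size estimation [20, 21].

## 4 Probabilistic scaling by violation counts

### 4.1 The scaling theorem

**Definition 3 (Counting factor).** For an integer $r\ge0$, let
$$
R(\theta)=\#\{i\le N:\theta\notin\mathbb X(w^{(i)})\},\qquad
\hat\gamma=\inf\{\|\theta\|_{\mathbb S}:R(\theta)\ge r+1\}.
$$

The set $\{R\ge r+1\}$ is open. The infimum can therefore be taken over rational points, and $\hat\gamma$ is measurable.

**Theorem 1 (Scaling with a size guarantee).** The following hold for every distribution of closed convex constraints with $0\in\mathbb X_\varepsilon$.

(i) For every sample, $\hat\gamma\ge\bar\gamma$.

(ii) Under (1), $\hat\gamma\,\mathbb S\subseteq\mathbb X_\varepsilon$ with probability at least $1-\delta$.

(iii) Let $0<2\kappa<\beta<1$ and $r+1\ge\beta\varepsilon N$, and put $\nu=\varepsilon N/n$. There is $c>0$, depending only on $\kappa$ and $\beta$, such that
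$$
\Pr\{\hat\gamma\ge t\,\gamma^*(\kappa\varepsilon)\}\ge1-2e^{-c\varepsilon N}
$$
in each of the following cases:

- (a) the centroid of $\mathbb S$ is the origin, and $t=1-e^{-c\nu}$;
- (b) $\mathbb S=H\mathbb B_p^s$ with $1\le p\le2$, and $t=c\min\{1,\nu\}^{1/p}$;
- (c) $\mathbb S$ is a zonoid, and $t=c\min\{1,\nu\}^{1/2}$.

**Remark 1 (Choice of parameters).** The choice $N\ge7.47\,\varepsilon^{-1}\ln(1/\delta)$, $r=\lfloor\varepsilon N/2\rfloor$ of [1] satisfies (1) and allows every $\kappa<1/4$. For any $\kappa<1/2$, pick $\beta\in(2\kappa,1)$ and
$$
r=\lfloor\beta\varepsilon N\rfloor,\qquad N\ge\frac{2}{(1-\beta)^2\varepsilon}\ln\frac1\delta .
$$
Then (1) follows from Chernoff's bound.

The shape enters the proof through one property.

**Definition 4 (Smoothing).** A probability measure $\pi$ on $\mathbb S$ is a *$(t,\alpha,K)$-smoothing* if, for every $y\in t\mathbb S$, there is a probability measure $\rho_y$ with $\mathrm{KL}(\rho_y\|\pi)\le K$ that gives mass at least $\alpha$ to every closed half-space containing $y$.

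**Lemma 1.** Suppose that $\mathbb S$ has a $(t,\alpha,K)$-smoothing, $r+1\ge\beta\varepsilon N$ and $\alpha\beta>\kappa$. Then
$$
\Pr\{\hat\gamma<t\,\gamma^*(\kappa\varepsilon)\}\le\exp\big(K-I(\alpha\beta,\kappa)\,\varepsilon N\big).
$$

*Proof.* We may assume $\gamma^*(\kappa\varepsilon)>0$. Fix $0<\gamma<\gamma^*(\kappa\varepsilon)$, put $\lambda=\ln(\alpha\beta/\kappa)>0$, and define
$$
W=\int e^{\lambda R(\gamma x)}\,\pi(dx).
$$
For $x\in\mathbb S$, the count $R(\gamma x)$ is binomial with success probability at most $\kappa\varepsilon$. By Fubini's theorem,
$$
\mathbb E W\le\exp\big(\kappa\varepsilon N(e^\lambda-1)\big)=\exp\big((\alpha\beta-\kappa)\varepsilon N\big).
$$

Suppose $\hat\gamma<t\gamma$. Then $R(\gamma y)\ge r+1$ for some $y\in t\mathbb S$. For each violated sample $i$, strict separation gives a closed half-space that contains $y$ and misses $\gamma^{-1}\mathbb X(w^{(i)})$. Therefore
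$$
\int R(\gamma x)\,\rho_y(dx)\ge\alpha(r+1)\ge\alpha\beta\varepsilon N.
$$
The change-of-measure inequality $\ln\int e^f d\pi\ge\int f\,d\rho-\mathrm{KL}(\rho\|\pi)$ now gives $\ln W\ge\lambda\alpha\beta\varepsilon N-K$.

Markov's inequality yields the stated bound for $\Pr\{\hat\gamma<t\gamma\}$. Finally, let $\gamma\uparrow\gamma^*(\kappa\varepsilon)$. ∎

*Proof of Theorem 1.* (i) If $R(\theta)\ge r+1$, then at least $r+1$ of the $\gamma_i$ are at most $\|\theta\|_{\mathbb S}$. Hence $\bar\gamma\le\|\theta\|_{\mathbb S}$.

(ii) We may assume $\gamma^*(\varepsilon)<\infty$. Choose deterministic points $\theta_j$ with $V(\theta_j)>\varepsilon$ and $\|\theta_j\|_{\mathbb S}\downarrow\gamma^*(\varepsilon)$. Then
$$
\Pr\{\hat\gamma>\|\theta_j\|_{\mathbb S}\}\le\Pr\{R(\theta_j)\le r\}\le\mathbf B(r;N,\varepsilon)\le\delta .
$$
The events on the left increase to $\{\hat\gamma>\gamma^*(\varepsilon)\}$.

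(iii) Fix $\alpha\in(\kappa/\beta,1/2)$ and put $c_1=I(\alpha\beta,\kappa)/2$. Lemma 2, and Lemma 3 together with Property 1, are proved below. They give $(t,\alpha,K)$-smoothings with
$$
\text{(a) } K=C_\alpha n\ln\tfrac1{1-t},\qquad
\text{(b) } K=8nt^p+\ln2\ \ (t\le\tfrac12),\qquad
\text{(c) } K=264nt^2\ \ (t\le\tfrac1{20}).
$$
If $c\le c_1$ is small enough in terms of $\alpha$ and $c_1$, the stated values of $t$ are admissible and satisfy $K\le c_1\varepsilon N+\ln2$. Lemma 1 completes the proof. ∎

For symmetric shapes, smoothings come from the *affinity* of a density $\pi$ with its reflection about $y$:
$$
A_\pi(y)=\int_{\mathbb R^n}\sqrt{\pi(y+x)\,\pi(y-x)}\,dx .
$$

**Property 1.** Let $\pi$ be a density supported in $\mathbb S$ such that
$$
A_\pi(y)\ge e^{-K}\quad\text{for all }y\in t\mathbb S. \tag{2}
$$
Then $\pi$ is a $(t,1/2,K)$-smoothing.

*Proof.* Define $\rho_y(y+x)=\sqrt{\pi(y+x)\pi(y-x)}/A_\pi(y)$. This density is symmetric about $y$, which gives the half-space condition. On the set where it is positive,
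$$
\ln\frac{\rho_y(y+x)}{\pi(y+x)}=\frac12\ln\frac{\pi(y-x)}{\pi(y+x)}-\ln A_\pi(y).
$$
The first term is odd in $x$, and it is $\rho_y$-integrable because $\sqrt{ab}\,|\ln(a/b)|\le|a-b|$. Thus $\mathrm{KL}(\rho_y\|\pi)=-\ln A_\pi(y)\le K$. ∎

### 4.2 A randomized algorithm

Computing $\hat\gamma$ exactly is a combinatorial problem. Under (2), the following algorithm attains the same fraction $t$, for a smaller range of $\kappa$. It uses only line searches and never tests whether one set contains another.

> **Algorithm 1 (Scaling along random rays).** Input: $\pi,t,K$ satisfying (2), and $N,r$ satisfying (1).
>
> 1. Draw $w^{(1)},\dots,w^{(N)}$. Independently, draw $M=\lceil4e^{2K}\ln(1/\delta)\rceil$ independent points $x_1,\dots,x_M$ from $\pi$.
> 2. Compute $\gamma_{ij}=\inf\{\gamma\ge0:\gamma x_j\notin\mathbb X(w^{(i)})\}$ for all $i,j$.
> 3. Let $\sigma_j$ be the $\lceil(r+1)/2\rceil$-th smallest of $\gamma_{1j},\dots,\gamma_{Nj}$.
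> 4. Return $\gamma^\circ=t\min_j\sigma_j$.

**Corollary 1.** With probability at least $1-2\delta$, $\gamma^\circ\mathbb S\subseteq\mathbb X_\varepsilon$. If $r+1\ge\beta\varepsilon N$ and $\beta>4\kappa$, then
$$
\Pr\{\gamma^\circ<t\,\gamma^*(\kappa\varepsilon)\}\le M\exp\big(-I(\beta/2,2\kappa)\,\varepsilon N\big).
$$

*Proof.* Condition on the constraints, assume $\hat\gamma<\infty$, and fix $\gamma>\hat\gamma/t$. There is $y\in t\mathbb S$ with $R(\gamma y)\ge r+1$. By convexity, for every $x$ at least one of $y\pm x$ lies in $G=\{z:R(\gamma z)\ge(r+1)/2\}$. The Cauchy–Schwarz inequality gives
$$
e^{-K}\le A_\pi(y)\le2\sqrt{\pi(G)} .
$$
So with probability at least $1-\delta$ some $x_j$ lies in $G$, and then $\sigma_j\le\gamma$. Letting $\gamma\downarrow\hat\gamma/t$ shows that $\Pr\{\gamma^\circ>\hat\gamma\}\le\delta$. The first claim follows from Theorem 1(ii).

Now fix $0<\gamma<\gamma^*(\kappa\varepsilon)$ and condition on the $x_j$. If $\gamma_{ij}<\gamma$, then $0$ or $\gamma x_j$ violates the $i$-th constraint. This has probability at most $2\kappa\varepsilon$. Chernoff's bound gives $\Pr\{\sigma_j<\gamma\}\le\exp(-I(\beta/2,2\kappa)\varepsilon N)$. Sum over $j$ and let $\gamma\uparrow\gamma^*(\kappa\varepsilon)$. ∎

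The number of rays is exponential in $K$. When $N$ has order $\varepsilon^{-1}\ln(1/\delta)$, the orders in Theorem 1 are reached for symmetric shapes with $K=a\ln(1/\delta)+\ln 2$, for any small fixed $a>0$. This takes $O(\delta^{-2a}\ln(1/\delta))$ rays in every dimension.

## 5 Candidate SAS: Centred convex bodies

The next lemma covers, for instance, the sampled polytopes of [1], provided that they are bounded and scaled about their centroid.

**Lemma 2.** For every $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ with the following property. If the centroid of $\mathbb S$ is the origin and $0<t<1$, then $\mathbb S$ has a $(t,\alpha,C_\alpha n\ln\frac1{1-t})$-smoothing. If $\mathbb S=-\mathbb S$, the uniform density satisfies (2) with $K=n\ln\frac1{1-t}$.

*Proof.* Let $U_1,\dots,U_j$ be independent and uniform on $\mathbb S$, and let $\pi$ be the law of their average $\bar U$. For $y\in t\mathbb S$, let $\rho_y$ be the law of $y+(1-t)\bar U$.

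Each $y+(1-t)U_i$ is uniform on $y+(1-t)\mathbb S$, a subset of $\mathbb S$ of relative volume $(1-t)^n$. By additivity and data processing,
$$
\mathrm{KL}(\rho_y\|\pi)\le jn\ln\frac1{1-t}.
$$

For $v\ne0$, the variable $Y=v^\top U_1$ is centred and log-concave. Hence $\mathbb E|Y|^3\le C(\mathbb EY^2)^{3/2}$ with an absolute constant $C$. The Berry–Esseen theorem gives $\Pr\{v^\top\bar U\ge0\}\ge1/2-C_0/\sqrt j$, with $C_0$ absolute. Every closed half-space containing $y$ therefore has at least this $\rho_y$-mass. Take $C_\alpha=j=\lceil C_0^2(1/2-\alpha)^{-2}\rceil$.

If $\mathbb S=-\mathbb S$, then $y\pm x\in\mathbb S$ for all $x\in(1-t)\mathbb S$. The uniform density thus has $A_\pi(y)\ge(1-t)^n$. ∎

## 6 Candidate SAS: Norm-based sets and zonoids

For small $t$, the value of $K$ in Lemma 2 has order $nt$. For the norm-based sets of [1] with $p>1$, a nonuniform density does better.

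**Lemma 3.** There is a density supported in $\mathbb S$ that satisfies (2) with

- (a) $K=8nt^p+\ln2$, if $\mathbb S=H\mathbb B_p^s$, $1\le p\le2$ and $0<t\le1/2$;
- (b) $K=66nt^2$, if $\mathbb S$ is a zonotope and $0<t\le1/10$;
- (c) $K=264nt^2$, if $\mathbb S$ is a zonoid and $0<t\le1/20$.

*Proof.* (a) Here $\|x\|_{\mathbb S}=\min\{\|z\|_p:Hz=x\}$. Apply the scalar inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ to minimal representatives of $x$ and $y$. This gives
$$
\tfrac12\big(\|y+x\|_{\mathbb S}^p+\|y-x\|_{\mathbb S}^p\big)\le\|x\|_{\mathbb S}^p+\|y\|_{\mathbb S}^p .
$$
Let $\pi$ be proportional to $f(x)=\exp(-8n\|x\|_{\mathbb S}^p)$ on $\mathbb S$. If $x\in\frac12\mathbb S$ and $y\in t\mathbb S$, then $y\pm x\in\mathbb S$. Hence
$$
A_\pi(y)\ge e^{-8nt^p}\,\frac{\int_{\mathbb S/2}f}{\int_{\mathbb R^n}f}.
$$
Under the density proportional to $f$ on $\mathbb R^n$, the variable $8n\|x\|_{\mathbb S}^p$ has a Gamma law with mean $n/p\le n$. It exceeds $2n$ outside $\frac12\mathbb S$. By Markov's inequality, the ratio of integrals is at least $1/2$.

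(b) See Appendix A.1.

(c) Choose a zonotope $Z$ with $Z\subseteq\mathbb S\subseteq2Z$, and apply (b) to $Z$ with $2t$ in place of $t$. ∎

Both Appendix A.1 and the next section use *Lewis position* [18]. After an invertible linear change of variables, every full-dimensional zonotope has the form
$$
Z=\Big\{\sum_{j=1}^sc_jz_ju_j:|z_j|\le1\Big\},\qquad c_j>0,\quad\|u_j\|_2=1,\quad\sum_jc_ju_ju_j^\top=\mathrm{Id}. \tag{3}
$$
Taking traces gives $\sum_jc_j=n$, and the Cauchy–Schwarz inequality gives $Z\subseteq\sqrt n\,\mathbb B_2^n$. Linear changes of variables affect neither (2) nor Problem 1.

## 7 Limits of distribution-free scaling

Throughout this section,
$$
\varepsilon\le\tfrac12,\qquad\delta\le\tfrac1{100},\qquad\varepsilon N\ge1,\qquad
\bar\nu=\frac{\varepsilon N}{n}\ln\Big(2+\frac{\varepsilon N}{\ln(1/\delta)}\Big).
$$
Let $\mathcal P$ be the class of distributions of a single inequality $f^\top\theta\le g$ with $g\ge0$, where $f=0$ is allowed. For these distributions the centre never violates the constraint.

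**Theorem 2 (Limits of all valid rules).** For each $\kappa\in(0,1)$ there is a constant $C$, depending only on $\kappa$, such that every rule $\tilde\gamma$ valid for $\mathcal P$ has the following properties.

- (a) If $\mathbb S=\mathbb B_p^n$ with $1\le p\le2$, some distribution in $\mathcal P$ has $\gamma^*(\kappa\varepsilon)\ge1$ and $\Pr\{\tilde\gamma\le C\bar\nu^{1/p}\}\ge1/2$.
- (b) If $\mathbb S$ is any zonoid, some distribution in $\mathcal P$ has $\gamma^*(\kappa\varepsilon)\ge1$ and $\Pr\{\tilde\gamma\le C\bar\nu^{1/2}\}\ge1/2$.
- (c) If $\kappa>1/2$ and $\bar\nu\le1/C$, then for any $\mathbb S$ some distribution in $\mathcal P$ has $\mathbb X_{\kappa\varepsilon}=\mathbb R^n$ and $\Pr\{\tilde\gamma=0\}\ge1/2$.

All three parts come from the next lemma, proved in Appendix A.2. The idea is that a valid rule cannot exclude that most nontrivial constraints come from a list only slightly longer than the one it has seen.

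**Lemma 4.** Let $0<\eta\le1/10$. There is a positive integer $m\le C_\eta n\bar\nu$, where $C_\eta$ depends only on $\eta$, with the following property.

Let $Q\in\mathcal P$ have violation function $V_Q$, and let $\gamma_0\ge0$. Suppose that independent draws $H_1,\dots,H_m$ from $Q$ satisfy
$$
\inf\{\|\theta\|_{\mathbb S}:\theta\notin H_1\cup\dots\cup H_m\}\le\gamma_0 \tag{4}
$$
with probability at least $1-e^{-m}$. Then, for every rule valid for $\mathcal P$, there is a distribution in $\mathcal P$ such that
$$
V(\theta)\le\varepsilon\,\frac{V_Q(\theta)+3\eta}{1-5\eta}\quad\text{for all }\theta,
\qquad\Pr\{\tilde\gamma\le\gamma_0\}\ge\tfrac12 .
$$

*Proof of Theorem 2.* In (a) and (b), take $\eta=\kappa/10$. If $V_Q\le\eta$ on $\mathbb S$, the distribution given by Lemma 4 has $V\le8\eta\varepsilon\le\kappa\varepsilon$ on $\mathbb S$, so $\gamma^*(\kappa\varepsilon)\ge1$.

(a) Let $Q$ be uniform on the $n$ constraints $\theta_i\le(\eta n)^{-1/p}$. Then $V_Q\le\eta$ on $\mathbb S$. Any $m$ draws involve at most $m$ coordinates, so (4) always holds with $\gamma_0=(m/(\eta n))^{1/p}$.

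(b) Suppose first that $m>n/100$, so that $\bar\nu$ is bounded below by a constant depending on $\kappa$. Use one deterministic supporting half-space of $\mathbb S$. Then $\gamma^*(\varepsilon)=\gamma^*(\kappa\varepsilon)=1$, and the claim follows from validity.

Now let $m\le n/100$. Choose $Z$ as in (3) with $Z\subseteq\mathbb S\subseteq2Z$. Let $Q$ be the law of the constraint $\xi^\top\theta\le2\sqrt{n/\eta}$, with $\xi$ standard Gaussian. Since $\|\theta\|_2\le2\sqrt n$ on $\mathbb S$, Chebyshev's inequality gives $V_Q\le\eta$ there.

Let $G$ have independent standard Gaussian columns $\xi_1,\dots,\xi_m$, and set
$$
\Phi=\min_{\|\lambda\|_2=1}\max_{\theta\in Z}\theta^\top G\lambda .
$$
Gordon's inequality [22] gives
$$
\mathbb E\Phi\ge\mathbb E\max_{\theta\in Z}\xi^\top\theta-\sqrt m\max_{\theta\in Z}\|\theta\|_2\ge n\,\mathbb E|\xi^\top u_1|-\sqrt{nm}\ge0.79\,n-\sqrt{nm}.
$$
The function $\Phi$ is $\sqrt n$-Lipschitz in $G$. By Gaussian concentration, with probability at least $1-e^{-m}$,
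$$
\Phi\ge\mathbb E\Phi-\sqrt{2nm}\ge n/2 .
$$
Probability vectors $\lambda\in\mathbb R^m$ satisfy $\|\lambda\|_2\ge m^{-1/2}$. On the event above, the minimax theorem therefore gives $\theta\in Z$ with $\xi_i^\top\theta\ge n/(2\sqrt m)$ for all $i$. Thus (4) holds with $\gamma_0=4\sqrt{m/(\eta n)}$.

(c) Choose $\eta\le1/10$ with $(1/2+3\eta)/(1-5\eta)\le\kappa$. Let $Q$ be the law of $\xi^\top\theta\le0$, so that $V_Q\le1/2$ everywhere. If $\bar\nu\le1/C_\eta$, then $m\le n$, and $\xi_1,\dots,\xi_m$ are almost surely linearly independent. Some $\theta$ then has $\xi_i^\top\theta=1$ for all $i$. Its small positive multiples give (4) with $\gamma_0=0$. ∎

At the sample size of [1], the quantities $\nu$ and $\bar\nu$ both have order $\ln(1/\delta)/n$. Theorems 1 and 2 then solve Problem 1 up to constants.

**Corollary 2.** Fix $\kappa<1/4$. Let $\varepsilon\le1/2$, let $e^{-n}\le\delta\le\delta_0$ for a small enough constant $\delta_0=\delta_0(\kappa)$, and let $N=\lceil7.47\,\varepsilon^{-1}\ln(1/\delta)\rceil$. Consider the best fraction of $\gamma^*(\kappa\varepsilon)$ that a valid rule can guarantee with probability $2/3$ for every distribution. Up to factors depending only on $\kappa$, it equals

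- $\ln(1/\delta)/n$ for the worst convex body with centroid at the origin;
- $(\ln(1/\delta)/n)^{1/p}$ for $\mathbb B_p^n$ with $1\le p\le2$;
- $(\ln(1/\delta)/n)^{1/2}$ for every zonoid.

These orders are the same for one linear inequality and for arbitrary closed convex constraints, and $\hat\gamma$ with $r=\lfloor\varepsilon N/2\rfloor$ attains them.

## 8 Conclusions, extensions, and future directions

The samples used by probabilistic scaling support a guarantee on size as well as on feasibility. For a fixed $\kappa<1/2$, a small fraction $t$ of $\gamma^*(\kappa\varepsilon)$ is attained with $O\big((nt^p+\ln(1/\delta))/\varepsilon\big)$ samples. Here $p=1$ for any centred convex body and $p=2$ for any zonoid. Neither exponent can be improved.

Three questions remain. First, a logarithmic gap separates Theorems 1 and 2 when $\varepsilon N$ is much larger than $\ln(1/\delta)$. Second, we have not given a polynomial-time rule that attains a constant fraction, since Algorithm 1 then needs exponentially many rays. Third, the constants have not been optimized, so the gain in low dimensions calls for a numerical study.

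## A Appendix

### A.1 Proof of Lemma 3(b)

Assume that $\mathbb S=Z$ is as in (3), and write $Uz=\sum_jc_jz_ju_j$.

**Step 1: the density.** Define
$$
b(z)=\frac1{(1-z)^2}+\frac1{(1+z)^2}\quad(|z|<1),\qquad
\psi(x)=\min\Big\{\sum_jc_jb(z_j):z\in(-1,1)^s,\ Uz=x\Big\}.
$$
The function $\psi$ is convex and even, it is finite exactly on the interior of $Z$, and $\psi(0)=2n$. Let $\pi$ be proportional to $e^{-\psi}$.

The derivative $b'$ is an increasing bijection from $(-1,1)$ to $\mathbb R$. For $v\in\mathbb R^n$, put $z_j(v)=(b')^{-1}(v^\top u_j)$ and $x(v)=Uz(v)$. By the Lagrange conditions, $z(v)$ is the minimizer defining $\psi(x(v))$, and every interior point of $Z$ equals $x(v)$ for some $v$. The Jacobian is
$$
J_0(v)=\sum_j\frac{c_j}{b''(z_j)}u_ju_j^\top\succ0 .
$$
A $C^1$ map on $\mathbb R^n$ with positive definite Jacobian is injective. So $v\mapsto x(v)$ is a diffeomorphism onto the interior of $Z$.

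**Step 2: making room for a shift.** Put $a=3t$. Let $\chi$ be the odd $C^1$ function on $(-1,1)$ given by
$$
\chi(z)=\sqrt{1+a^2}-\sqrt{(1-z)^2+a^2}\qquad(0\le z<1).
$$
We claim that $|\chi(z)|+t<1$ and
$$
\tfrac12\big[b(\chi(z)+t)+b(\chi(z)-t)\big]-\ln\chi'(z)\le(1+22t^2)\,b(z). \tag{5}
$$

By symmetry, take $z\ge0$, and write $d=1-z$. Then $\chi'=d/\sqrt{d^2+a^2}$ lies in $(0,1)$ and decreases in $z$. Moreover,
$$
1-\chi'\le-\ln\chi'\le\frac{4.5\,t^2}{d^2},\qquad\text{and hence}\qquad0\le z-\chi\le\frac{4.5\,t^2}{d^2}.
$$

Let $D_\pm=1\pm\chi$. We have $D_-\ge\sqrt{d^2+a^2}-a^2/2>0$. Using $\sqrt{d^2+a^2}\le(1+d^2+a^2)/2$ and $a\le0.3$, we get
$$
D_-^2\ge d^2\Big(1-\frac{a^2}2\Big)+\frac{a^2(1-a^2)}2\ge d^2(1-4.5t^2)+3t^2 .
$$
In particular, $\chi+t<1$.

Whenever $D^2>3t^2$,
$$
\frac12\Big[\frac1{(D-t)^2}+\frac1{(D+t)^2}\Big]=\frac{D^2+t^2}{(D^2-t^2)^2}\le\frac1{D^2-3t^2}.
$$
For $D=D_-$, the right side is at most $(1+5t^2)/d^2$. For $D=D_+\ge1$, it is at most
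$$
\frac1{D_+^2}+3.1t^2\le\frac1{(1+z)^2}+2(z-\chi)+3.1t^2 .
$$
Adding these bounds shows that the left side of (5) is at most $b(z)+(5+9+3.1+4.5)\,t^2/d^2$. Since $d^{-2}\le b(z)$, this proves (5).

**Step 3: the change of volume.** Put $\tilde x(v)=\sum_jc_j\chi(z_j(v))u_j$. For $\sigma\in[0,1]$, define
$$
J_\sigma=\sum_jc_j\omega_ju_ju_j^\top,\qquad\omega_j=\frac{\chi'(z_j)^\sigma}{b''(z_j)} .
$$
The Jacobian of $\tilde x$ is $J_1\succ0$, so $\tilde x$ is injective. We claim that
$$
\ln\det J_1\ge\ln\det J_0+\sum_jc_j\ln\chi'(z_j). \tag{6}
$$

We have $\frac{d}{d\sigma}\ln\det J_\sigma=\sum_jl_j\ln\chi'(z_j)$, where $l_j=c_j\omega_ju_j^\top J_\sigma^{-1}u_j$. Consider an index set $B=\{j:|z_j|\ge z_*\}$. Since $b''$ increases and $\chi'$ decreases with $|z|$, there is $\omega>0$ such that $\omega_j\le\omega$ on $B$ and $\omega_j\ge\omega$ off $B$. Set
$$
P=\sum_{j\in B}c_j\omega_ju_ju_j^\top,\qquad P'=\omega\sum_{j\notin B}c_ju_ju_j^\top .
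$$
Then $0\prec P+P'\preceq J_\sigma$ and, by (3), $P+P'\preceq\omega\,\mathrm{Id}$. Consequently,
$$
\sum_{j\in B}l_j\le\operatorname{tr}\big(P(P+P')^{-1}\big)=n-\operatorname{tr}\big(P'(P+P')^{-1}\big)\le n-\frac{\operatorname{tr}P'}\omega=\sum_{j\in B}c_j .
$$
The vector $(-\ln\chi'(z_j))_j$ is a nonnegative combination of indicators of such sets $B$. Hence $\sum_jl_j\ln\chi'(z_j)\ge\sum_jc_j\ln\chi'(z_j)$. Integrating over $\sigma$ gives (6).

**Step 4: the affinity.** Let $y=U\zeta$ with $|\zeta_j|\le t$. Since $\psi$ is even and $b$ is convex,
$$
\tfrac12\big[\psi(y+\tilde x)+\psi(y-\tilde x)\big]\le\sum_j\frac{c_j}2\big[b(\chi(z_j)+t)+b(\chi(z_j)-t)\big].
$$
Put $\mu=1+22t^2$. Restrict the integral defining $A_\pi(y)$ to the image of $\tilde x$, change variables, and use (6) and then (5):
$$
A_\pi(y)\int e^{-\psi}\ \ge\ \int e^{-\mu\psi(x(v))}\det J_0(v)\,dv\ =\ \int e^{-\mu\psi}.
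$$
By convexity, $\mu\psi(x/\mu)\le\psi(x)+(\mu-1)\psi(0)$. Therefore
$$
\int e^{-\mu\psi}\ge\mu^{-n}e^{-2n(\mu-1)}\int e^{-\psi}\ge e^{-66nt^2}\int e^{-\psi}.\qquad∎
$$

### A.2 Proof of Lemma 4

We construct two random distributions whose samples are hard to tell apart. The first has the violation bound in the lemma. The second has $\gamma^*(\varepsilon)\le\gamma_0$.

**Step 1: parameters.** A rule may ignore samples, and $\varepsilon N\ge1$. At the cost of increasing $C_\eta$, we may therefore assume that $\varepsilon N$ exceeds any given constant depending on $\eta$. Put
$$
L=\ln\frac1\delta,\qquad k=\frac{4\varepsilon N}{1-5\eta},\qquad T=4(1-\varepsilon)N\ge2N .
$$
Let $q$ be the least positive integer with $2^q\ge60\max\{k/L,\ q/\eta\}$. It is at most a constant, depending on $\eta$, times $\ln(2+\varepsilon N/L)$. Define
$$
\Lambda=\frac q{12},\qquad x_0=\frac\eta{24q},\qquad m=\Big\lceil\frac{2k}{x_0}\Big\rceil,\qquad u=\min\Big\{L,\frac{\eta k}q\Big\}.
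$$
Then $m\le C_\eta n\bar\nu$ and $3k2^{-q}\le u/20$. Since $\varepsilon N$ is large, we also have $u\ge\ln100$ and $N\ge20$.

**Step 2: matching moments.** For a polynomial $P$ of degree at most $q$, the Markov brothers' inequality gives
$$
|P(x_0)-P(0)|\le\frac{2q^2x_0}{\Lambda}\max_{[0,\Lambda]}|P|=\eta\max_{[0,\Lambda]}|P| .
$$
The dual unit ball of this finite-dimensional space of polynomials is the convex hull of the signed point evaluations. So there is a finitely supported signed measure $\tau=\tau_+-\tau_-$ on $[0,\Lambda]$, of total variation at most $\eta$, with $\int P\,d\tau=P(x_0)-P(0)$ for all such $P$. Taking $P=1$ shows that $\tau_+$ and $\tau_-$ have equal mass.

Write $\Delta_x$ for the unit mass at $x$, and set
$$
\mu_0=\Delta_0+2\tau_+,\qquad\mu_1=\Delta_{x_0}+\tau_++\tau_- .
$$
These measures have equal moments of orders $0,\dots,q$. Their difference has total variation at most $3$. The *remainders* $2\tau_+$ and $\tau_++\tau_-$ each have mass at most $\eta$.

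**Step 3: two random distributions.** To a finitely supported measure $\mu$ on $[0,\Lambda]$, associate the following random measure on constraints:
$$
\mathcal M(\mu)=k\mu(\{0\})\,Q+\sum_{x>0}\ \sum_{l=1}^{n_x}x\,\Delta_{H_{x,l}} .
$$
Here $n_x$ is Poisson with mean $k\mu(\{x\})/x$, the $H_{x,l}$ have law $Q$, and all are independent. In distribution, $\mathcal M(\mu+\mu')$ is the sum of independent copies of $\mathcal M(\mu)$ and $\mathcal M(\mu')$.

For $i=0,1$, let $\mathcal M_i$ be $\mathcal M(\mu_i)$ plus mass $T$ on the trivial constraint. Let $P_i\in\mathcal P$ be $\mathcal M_i$ normalized to have mass one.

Let $Y$ be the total mass contributed by a remainder. Since $e^{x/\Lambda}-1\le2x/\Lambda$ on $[0,\Lambda]$, we have $\mathbb Ee^{Y/\Lambda}\le e^{2\eta k/\Lambda}$. Thus
$$
\Pr\{Y>3\eta k\}\le e^{-\eta k/\Lambda}\le e^{-u}. \tag{7}
$$

Call a realization of $\mathcal M_0$ *good* if $Y\le3\eta k$. Its total mass is at least $T+k\ge4N$. The violation function of $P_0$ then satisfies
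$$
V(\theta)\le\frac{kV_Q(\theta)+3\eta k}{4N}=\varepsilon\,\frac{V_Q(\theta)+3\eta}{1-5\eta}. \tag{8}
$$

In $\mathcal M_1$, the term $\Delta_{x_0}$ contributes a Poisson number of atoms, with mean $k/x_0$, each of mass $x_0$. Regard these atoms as the initial terms of an independent sequence of draws from $Q$. Consider three events:

- the number of these atoms lies between $(1-\eta)k/x_0$ and $(1+\eta)k/x_0\le m$;
- the first $m$ terms of the sequence satisfy (4);
- $Y\le3\eta k$.

They fail with probabilities at most $2e^{-\eta^2k/(3x_0)}\le2e^{-u}$, $e^{-m}\le e^{-u}$ and $e^{-u}$, respectively.

When all three hold, the atoms have total mass $Y'\ge(1-\eta)k>4\varepsilon N+Y$. Since $\varepsilon\le1/2$, this gives $(1-\varepsilon)Y'>\varepsilon(T+Y)$. A point that violates all these atoms therefore has $V\ge Y'/(T+Y+Y')>\varepsilon$. We conclude that
$$
P_1\text{ has }\gamma^*(\varepsilon)\le\gamma_0\quad\text{with probability at least }1-4e^{-u}. \tag{9}
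$$

**Step 4: the samples are close in law.** In experiment $i$, draw $\mathcal M_i$, then draw a Poisson process with this intensity, and list its points in random order. Given $\mathcal M_i$ and the length of the list, the entries are independent with law $P_i$.

Unconditionally, the list is a random ordering of a Poisson($T$) number of trivial constraints together with a family of clusters. A cluster of size $j\ge1$ consists of $j$ copies of an independent draw from $Q$. By Poisson thinning, the numbers of clusters of the various sizes are independent Poisson variables, with means
$$
\lambda_j^{(i)}=k\int\frac{e^{-x}x^{j-1}}{j!}\,\mu_i(dx),\qquad j\ge1,
$$
where $0^0=1$.

Expand $e^{-x}$ and use the matching moments. Since $d!\ge(d/e)^d$ and $2e\Lambda\le q/2$,
$$
\sum_j|\lambda_j^{(0)}-\lambda_j^{(1)}|\le3k\sum_{d>q}\frac{(2\Lambda)^d}{d!}\le3k\,2^{-q}\le\frac u{20}.
$$
Also $\lambda_j^{(0)}\le2\lambda_j^{(1)}$, because $\mu_1\ge\Delta_{x_0}+\tau_+$ and $e^{-x_0}\ge1/2$.

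For Poisson laws with means $a\le2b$, the divergence of the first from the second is at most $(a-b)^2/b\le|a-b|$, and it is zero if $a=b=0$. By additivity and data processing, the divergence of the list in experiment $0$ from the list in experiment $1$ is at most $u/20$.

**Step 5: conclusion.** Let $E$ be the event that the list has at least $N$ entries and that the rule, applied to the first $N$, returns a value above $\gamma_0$. Let $p_i$ be the probability of $E$ in experiment $i$. Validity and (9) give $p_1\le\delta+4e^{-u}\le5e^{-u}$.

Data processing for the indicator of $E$ gives $p_0\ln(1/p_1)\le u/20+\ln2$. Since $u\ge\ln100$,
$$
p_0\le\frac{u/20+\ln2}{u-\ln5}<\frac13 .
$$

By (7), $\mathcal M_0$ is good with probability at least $0.99$. Its mass is at least $2N$, so by Chebyshev's inequality the list has at least $N$ entries with conditional probability at least $1-2/N\ge0.9$.

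If every good realization had $\Pr\{\tilde\gamma>\gamma_0\}>1/2$ under $N$ samples from $P_0$, we would get $p_0\ge0.99\cdot0.9/2>1/3$, a contradiction. Hence some good realization has $\Pr\{\tilde\gamma\le\gamma_0\}\ge1/2$, and it satisfies (8). ∎

## References

[1] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, F. Dabbene. Chance constrained sets approximation: A probabilistic scaling approach (extended version). arXiv:2101.06052. Journal version: *Automatica* 137, 110108, 2022. Numbering refers to the arXiv version.

[2] T. Alamo, V. Mirasierra, F. Dabbene, M. Lorenzen. Safe approximations of chance constrained sets by probabilistic scaling. *European Control Conference*, 2019.

[3] J. Teutsch, C. Narr, S. Kerz, D. Wollherr, M. Leibold. Adaptive stochastic predictive control from noisy data: A sampling-based approach. arXiv:2409.01955.

[4] E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.* 145, 1969.

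[5] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17, 2006.

[6] J. Choi, A. Deo, C. Lagoa, A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

[7] M. C. Campi, S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.* 148, 2011.

[8] T. Alamo, R. Tempo, E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automat. Control* 54, 2009.

[9] L. J. Hong, Z. Huang, H. Lam. Learning-based robust optimization: Procedures and statistical guarantees. arXiv:1704.04342.

[10] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.

[11] J. Luedtke, S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19, 2008.

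[12] V. Mirasierra, M. Mammarella, F. Dabbene, T. Alamo. Tight approximations of chance constrained sets through pack-based probabilistic scaling. Title and description are given from memory.

[13] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

[14] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.

[15] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. arXiv:1705.07754.

[16] S. Brazitikos, G. Chasapis, L. Hioni. Random approximation and the vertex index of convex bodies. arXiv:1512.02449.

[17] F. Eisenbrand, T. Rothvoss, M. Russo, R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.

[18] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.

[19] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

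[20] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[21] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[22] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
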